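\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}

\begin{document}

\title{Optimal Offset Estimation in Polynomial Time for Sign and Single-Frequency Phase Synchronization at High Noise, without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the synchronization of $n$ signs or phases from $m$ very noisy offset measurements, each having correlation $p$ with the true offset. The measurement graph is arbitrary, except that its average and maximal degrees are of order $1/p^2$. For small $p$ we give a polynomial time algorithm, using no side information, whose mean squared error on the measured offsets exceeds an explicit function of the graph by at most an arbitrarily small constant. We prove that no estimator does appreciably better for signs, or for phases under single-frequency noise such as von Mises noise. In these two models there is therefore no gap between efficient and optimal estimation on any such graph, and every regular graph has the same limiting error as the complete graph. In the uniform outlier model, at any angular resolution, the algorithm beats the trivial estimator once $p$ exceeds $\sqrt{n/2m}$ by a fixed factor greater than one. No expansion, randomness or girth condition is used, and the degrees need not grow with $n$. The main step is a semidefinite program that replaces the top eigenvector as the starting point of message passing.
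\end{abstract}

\section{Introduction}
\label{sec:intro}

In a synchronization problem, unknown unit numbers $z_i=e^{\imath\theta_i}$ sit on the $n$ vertices of a graph $G=(V,E)$. Each of the $m$ edges carries a measurement
\begin{equation}
Y_{ij}=z_i\bar z_j\,\xi_{ij},\qquad Y_{ji}=\bar Y_{ij},
\end{equation}
where the errors $\xi_{ij}$ are independent and identically distributed. We fix a constant $\Lambda\ge1$ and consider two models, in which the correlation $p>0$ is known.
\begin{itemize}
\item In the \emph{sign model}, $z_i,\xi_{ij}\in\{\pm1\}$ and $\E\xi_{ij}=p$. We put $\K=\mathbb R$.
\item In the \emph{phase model}, $|z_i|=|\xi_{ij}|=1$, $\E\xi_{ij}=p$ and $|\E\xi_{ij}^2|\le\Lambda p$. We put $\K=\mathbb C$.
\end{itemize}
They include the outlier model of Singer \cite{Singer}, in which a measurement is exact with probability $p$ and is otherwise uniform on the circle or on the $L$-th roots of unity. The case $L=2$ is the sign model.

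For the complete graph, Singer showed that the top eigenvector of $Y$ is correlated with $z$ when $p>1/\sqrt n$. For other graphs he gave a sufficient condition in terms of a spectral gap and noted that it is far from tight. His experiments on small-world graphs pointed instead to the threshold $\sqrt{n/2m}$, which depends on the graph only through its average degree. He also asked how close polynomial time methods come to exhaustive search.

On the complete graph this last question is now well understood. The optimal error is known \cite{DAM,LM,YWF}. Approximate message passing (AMP) for synchronization was developed in \cite{DAM,PWBM}, and for signs with Gaussian noise it attains the optimal error when started from the top eigenvector \cite{MV}. On a general graph the top eigenvector is of no use for this purpose. On a disjoint union of cliques, for example, it is typically supported on one clique. Without a spectral gap, many eigenvectors can compete for the top, and on sparse graphs the largest eigenvalues may come from rare local accidents of the noise.

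We answer the question for signs and single-frequency phases at high noise, on all graphs that satisfy
\begin{equation}
\label{regime}
p^2\Delta\le\Lambda,\qquad \lambda:=\frac{2mp^2}{n}\ge\frac1\Lambda ,
\end{equation}
where $\Delta$ is the maximal degree. In this generality the offset between two distant vertices may be impossible to estimate, since $G$ may be disconnected or shaped like a long path. We therefore judge estimates $\hat Z_{ij}$ of the offsets on the measured pairs:
\begin{equation}
\MSE(\hat Z)=\frac1m\sum_{\{i,j\}\in E}\E\,|\hat Z_{ij}-z_i\bar z_j|^2 .
\end{equation}
The estimate $\hat Z=0$ has error $1$. The best multiple of $Y_{ij}$ has error $1-p^2$.

Let $\cN(\mu,\gamma)$ be the Gaussian law on $\K$ with mean $\mu$ and variance $\gamma$, circularly symmetric if $\K=\mathbb C$. Let $J(r)=\tanh r$ for signs and $J(r)=I_1(2r)/I_0(2r)$ for phases, where $I_0,I_1$ are modified Bessel functions. Define
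\begin{equation}
\eta(h)=J(|h|)\frac{h}{|h|},\qquad f(\gamma)=\E|\eta(h)|^2\quad\text{for }h\sim\cN(\gamma,\gamma).
\end{equation}
Let $q\in[0,1]^n$ be the largest solution of
\begin{equation}
\label{fixed}
q_i=f\Big(p^2\sum_{j:\{i,j\}\in E}q_j\Big),\qquad\text{and set}\qquad
\mathcal E(G,p)=1-\frac1m\sum_{\{i,j\}\in E}q_iq_j .
\end{equation}

\begin{theorem}
\label{thm:alg}
For every $\Lambda\ge1$ and $\varepsilon>0$ there are $p_0>0$ and a randomized polynomial time algorithm with the following property. In either model, for every $p\le p_0$, every graph satisfying \eqref{regime} and every $z$, the algorithm computes from $(G,p,Y)$ a vector $\hat z\in\K^n$ such that
\[
\MSE(\hat z\hat z^*)\le \mathcal E(G,p)+\varepsilon .
\]
\end{theorem}

We say that phase noise is \emph{single-frequency} if the density of $\arg\xi_{ij}$ relative to the uniform law is $1+2p\cos t+r(t)$ with $|r|\le\Lambda p^2$. Von Mises noise is an example, for a suitable absolute constant $\Lambda$.

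\begin{theorem}
\label{thm:opt}
Let the $z_i$ be independent and uniform. Consider the sign model, or the phase model with single-frequency noise. For every $\Lambda\ge1$ and $\varepsilon>0$ there is $p_0>0$ such that, for $p\le p_0$ and every graph satisfying \eqref{regime}, every estimator has
\[
\MSE(\hat Z)\ge\mathcal E(G,p)-\varepsilon .
\]
\end{theorem}

The constant $p_0$ does not depend on $n$, so both theorems apply to graphs of large constant degree. They have the following consequences for the law $\sqrt{n/2m}$. Write $q(\lambda)$ for the largest solution of the scalar equation $q=f(\lambda q)$. It is positive exactly when $\lambda>1$.

\begin{corollary}
\label{cor}
Consider any sequence of graphs satisfying \eqref{regime}, with $p\to0$ and $\lambda$ fixed.
\begin{enumerate}
\item[(a)] If $\lambda>1$, then in both models a polynomial time algorithm eventually has error at most $1-c(\lambda)$, where $c(\lambda)>0$.
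\item[(b)] If the graphs are regular, then in the setting of Theorem \ref{thm:opt} the optimal error tends to $1-q(\lambda)^2$. It is attained to within any fixed $\varepsilon$ in polynomial time.
\item[(c)] Suppose that the graphs are regular, that $\lambda>1$, and that every cut with $\Omega(n)$ vertices on both sides has $\Omega(m)$ edges. Then in both models, for each $\varepsilon>0$, a polynomial time algorithm outputs a vector whose expected squared correlation with $z$ is eventually at least $q(\lambda)-\varepsilon$.
\end{enumerate}
\end{corollary}

The difficulty in Theorem \ref{thm:alg} is to get started. If a small fraction of the $z_i$ were revealed, a linear iteration would spread this information through the graph. We run that iteration with the revealed values left as unknowns. The result is a subspace of small dimension that contains a good starting vector. Because the dimension is small, a few held-out measurements suffice to test all of its vectors at once, and a semidefinite program finds a distribution on vectors that passes the tests. The tests are designed to \emph{identify} the starting vector, up to a factor that varies slowly along edges. Mere correlation with $z$ would not be enough, because the later iterations reuse the same measurements.

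Section \ref{sec:fixed} studies equation \eqref{fixed}. The algorithm is described in Section \ref{sec:alg} and analyzed in Section \ref{sec:analysis}. Section \ref{sec:info} proves Theorem \ref{thm:opt} and the corollary. Section \ref{sec:related} discusses earlier work and the ideas we take from it, and Section \ref{sec:summary} describes the limits of the results.

\medskip\noindent\emph{Notation.} Products, quotients, powers and inequalities of vectors are entrywise. A vector used as an operator stands for the corresponding diagonal matrix. Inner products and norms are normalized:
\[
\langle a,b\rangle=\frac1n\sum_i\bar a_ib_i,\qquad \|a\|_r^r=\frac1n\sum_i|a_i|^r ,
\]
while $a^Tb$ is the ordinary sum. We write $S_0$ for $p^2$ times the adjacency matrix of $G$.

\section{The Fixed Point Equation}
\label{sec:fixed}

We use two standard identities for Gaussian channels \cite{GSV,PP}. Let $z$ have any prior, let $\varphi_a(z)\in\K$ be finitely many functions of modulus one, and observe independent variables with laws $\cN(t_a\varphi_a,t_a)$. Write $[\,\cdot\,]$ for the posterior mean and $C_{ab}$ for the posterior covariance matrix of $\varphi_a$ and $\varphi_b$, viewed as real vectors. Let $I(t)$ be the mutual information and let $\kappa=\frac12\dim_{\mathbb R}\K$. Then $F(t)=\sum_at_a-I(t)/\kappa$ satisfies
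\begin{equation}
\label{gauss}
\partial_aF=\E\big|[\varphi_a]\big|^2,\qquad \partial_a\partial_bF=2\kappa\,\E\|C_{ab}\|_{\mathrm{Frob}}^2 .
\end{equation}
The entrywise square of a covariance matrix is positive semidefinite, so $F$ is convex. Its gradient is nondecreasing in every coordinate. Also, $\kappa F$ is the expected log-likelihood ratio of the observations against pure noise.

If $z$ is a uniform sign or phase and $h\sim\cN(\gamma z,\gamma)$, then $[z]=\eta(h)$. Hence
\begin{equation}
\label{nishimori}
\E\eta(h)=\E|\eta(h)|^2=f(\gamma),\qquad \E\,\partial\eta(h)=1-f(\gamma)\qquad\text{for }h\sim\cN(\gamma,\gamma).
\end{equation}
Here and below $\partial$ is the holomorphic derivative when $\K=\mathbb C$.

\begin{lemma}[compare \cite{DAM,YWF}]
\label{lem:f}
The function $f$ is increasing and strictly concave, with $f(0)=0$, $f'(0)=1$ and $f(\infty)=1$.
\end{lemma}

\begin{proof}
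Put $r=|h|$. By \eqref{gauss}, $f'=\E J'(r)^2$ for signs and $f'=\frac12\E\{J'(r)^2+(J(r)/r)^2\}$ for phases. The density of $r$ is a fixed function times $e^{-\kappa r^2/\gamma}$, up to normalization, so $r$ increases stochastically with $\gamma$. It therefore suffices to show that the increasing function $J$ is strictly concave. This is clear for $\tanh$. For phases $J'=2-2J^2-J/r$, whence $r^2J''=J-rJ'-4r^2JJ'$. At a zero of $J''$ the derivative of this expression is $-8rJJ'-4r^2J'^2<0$. Since $J''<0$ for small $r>0$, there is no first zero.
\end{proof}

Iterating $x\mapsto f(S_0x)$ from $\one$ shows that $q$ exists and dominates every $x\in[0,1]^n$ with $x\le f(S_0x)$. Vertices with a tiny $q_i$ would slow down all our iterations, so we replace $q$ by a pruned version.

Let $S$ be symmetric and nonnegative, with row sums at most $\Lambda$, and let $0<\zeta<1$. The \emph{$\zeta$-profile} of $S$ is the largest vector $y$ with entries in $[0,1]\cap(\zeta/\Lambda)\mathbb Z$ such that
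\begin{equation}
\label{profile}
y\le f\big((Sy-\zeta)_+\big).
\end{equation}
To compute it, start from the largest grid vector and repeatedly lower a violating coordinate by one grid step. Every grid solution of \eqref{profile} stays below the current vector, and there are at most $n\Lambda/\zeta$ steps.

\begin{lemma}
\label{lem:profile}
For every $\varepsilon>0$ there is $\zeta=\zeta(\varepsilon,\Lambda)$ with the following property. If $0\le x\le f(2\Lambda)$ and $f^{-1}(x)\le Sx+\zeta$, then the $\zeta$-profile of $S$ satisfies $\|(x-y)_+\|_1\le\varepsilon$.
\end{lemma}

\begin{proof}
Define
\begin{equation}
\label{Psi}
\Psi_S(x)=\frac12x^TSx-\sum_i\int_0^{x_i}f^{-1}(u)\,du ,
\end{equation}
and let $x'$ maximize $\Psi_S(x')-2\zeta\one^Tx'$ over $0\le x'\le x$. If $x_i'>0$, then $(Sx')_i\ge f^{-1}(x_i')+2\zeta$. Rounding $x'$ down to the grid lowers $Sx'$ by at most $\zeta$, and so gives a solution of \eqref{profile}. Hence $y\ge x'-\zeta/\Lambda$.

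By the arithmetic-geometric mean inequality, $x'^TSx'\le\sum_i x_i'^2(Sx)_i/x_i$, where terms with $x_i=0$ are omitted. Therefore
\[
-2\zeta n\le\Psi_S(x')-\Psi_S(x)\le\sum_i\int_{x_i'}^{x_i}\Big(f^{-1}(u)-u\frac{(Sx)_i}{x_i}\Big)du\le\zeta n-\sum_i\Theta(x_i',x_i),
\]
where $\Theta(a,b)=\int_a^bu\,\{f^{-1}(b)/b-f^{-1}(u)/u\}\,du$. By Lemma \ref{lem:f}, $f^{-1}(u)/u$ is strictly increasing. So $\Theta\ge0$, and by compactness $\Theta(a,b)\ge c(\varepsilon,\Lambda)>0$ when $a+\varepsilon/3\le b\le f(2\Lambda)$. It follows that $\|(x-y)_+\|_1\le\varepsilon/3+3\zeta/c+\zeta$, which is at most $\varepsilon$ for small $\zeta$.
\end{proof}

\section{The Seeded Subspace and the Semidefinite Program}
\label{sec:alg}

The algorithm has parameters $\zeta,T,k,K,\alpha$. They are chosen in this order and depend only on $\varepsilon$ and $\Lambda$.

\medskip\noindent\emph{Step 1: pruning and splitting.} Put $\tau=\zeta/(3\Lambda)$ and $S=(1-3\tau)S_0$, and compute the $\zeta$-profile $y$ of $S$. Set $\hat z_i=0$ wherever $y_i=0$ and delete these vertices. Stop if none is left. Until the end of the proof of Theorem \ref{thm:alg}, vectors, matrices and $n$ refer to the remaining graph. Put
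\[
s=Sy,\qquad w=y/s,\qquad P=s^{-1}S,\qquad \varrho=f(\zeta)/\zeta<1 .
\]
By \eqref{profile} and concavity,
\begin{equation}
\label{bounds}
\zeta\le s\le\Lambda,\qquad y\ge\zeta/\Lambda,\qquad \zeta/\Lambda^2\le w\le\varrho,\qquad w^2Sy\le\varrho y .
\end{equation}
In particular $n\ge\zeta/p^2$.

Give each edge independently a label $0,1,2,3$ with probabilities $1-3\tau,\tau,\tau,\tau$. Let $Y^{(l)}$ be the Hermitian matrix of the measurements with label $l$, with zeros elsewhere. Define
\[
H=pY^{(0)},\qquad S_l=\frac{(1-3\tau)p}{\tau}\,Y^{(l)},\qquad P_l=s^{-1}S_l\qquad(l=1,2,3).
\]
Each of $H,S_1,S_2,S_3$ has mean $(z_iS_{ij}\bar z_j)$. Only $H$ is used in the iterations. The other three matrices are held out for testing.

\medskip\noindent\emph{Step 2: the subspace.} Define matrices $V_t$ by
\begin{equation}
\label{V}
V_{-1}=0,\qquad V_0=I,\qquad V_{t+1}=w\big(HV_t-(Sw)V_{t-1}\big).
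\end{equation}
Declare each vertex a seed independently with probability $\alpha$. Put $\ell=\lceil1/\alpha\rceil$, and let $\cW$ be the span of the columns of $V_\ell$ indexed by the seeds.

\medskip\noindent\emph{Step 3: the program.} Define $\nu^0=y^2$ and $\nu^{t+1}=y^2+w^2S\nu^t$, and put $\nu=\nu^k$. By \eqref{bounds},
\begin{equation}
\label{nu}
y^2\le\nu^t\le y/(1-\varrho).
\end{equation}
For $u\in\K^n$ let
\begin{align*}
\hat D(u)&=\re\big\langle P_1u,\,(\diag(S\one)-S_3)P_2u\big\rangle,\\
\hat Q(u)&=\|u\|_2^2-2\re\langle V_k^*u,\,yP_1u\rangle+\re\langle P_1u,\,\nu P_2u\rangle,\\
M(u)&=\|P_1u\|_8^8+\|P_2u\|_8^8+\sum_{t=0}^k\|V_t^*u\|_8^8 .
\end{align*}
Write $\E_X$ for the expectation over a centered Gaussian $u\in\K^n$ with covariance $X$, circular if $\K=\mathbb C$. Find $X\succeq0$ with range in $\cW$ such that
\begin{equation}
\label{sdp}
\E_X\hat D\le\alpha^{1/4},\qquad \E_X\hat Q\le\frac1k,\qquad \E_XM\le K,\qquad \big\|S(\diag X-\nu)\big\|_1\le\frac1k .
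\end{equation}
The first two constraints are linear in $X$. For a matrix $B$, the moment $\E_X|(Bu)_i|^8$ is a constant times $(BXB^*)_{ii}^4$. So \eqref{sdp} is a semidefinite feasibility problem with a bounded feasible set. We will see that it is usually feasible even with its right-hand sides halved. In that case the ellipsoid method finds a solution of \eqref{sdp} in polynomial time. If no solution is found, output $\hat z=0$.

The constraints have the following meaning. Suppose that $z=\one$, and put $\phi=Pu$ and $v=V_ky$. The vector $v$ is the starting point that an oracle would give us. The form $\hat D$ estimates the Dirichlet energy of $\phi$. When this energy is small, $\hat Q$ estimates $\|u-\phi v\|_2^2$. The bound on $M$ excludes localized vectors, and the last constraint prevents $\phi$ from vanishing on a sizable part of the graph.

\medskip\noindent\emph{Step 4: rounding and message passing.} Define deterministic vectors
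\[
\gamma^k=\frac{s^2}{S\nu^{k-1}},\quad \gamma^{t+1}=Sf(\gamma^t),\qquad
\beta^k=\frac{s}{S\nu^{k-1}},\quad \beta^t=\one\ \ (t>k),\qquad b^t=\beta^t\big(1-f(\gamma^t)\big).
\]
Draw a Gaussian $u$ with covariance $X$, and put $r=(S|u|^2/S\nu)^{1/2}$. Starting from $\hat x^{k-1}=u/r$ and $\hat h^k=u/(rw)$, with the value $0$ where $r_i=0$, iterate
\begin{equation}
\label{amp}
\hat x^t=\eta(\beta^t\hat h^t),\qquad \hat h^{t+1}=H\hat x^t-(Sb^t)\hat x^{t-1}\qquad(t\ge k).
\end{equation}
Output $\hat z=\hat x^{k+T}$. All steps take polynomial time, where we count real arithmetic operations and evaluations of $f$ and $\eta$.

\section{Analysis of the Algorithm}
\label{sec:analysis}

Replacing $Y_{ij}$ by $\bar z_iY_{ij}z_j$ conjugates $H$, $S_l$, $V_t$ and the feasible set of \eqref{sdp} by a diagonal unitary matrix, and it commutes with Step 4. Our analysis applies to every feasible $X$. We may therefore assume that $z=\one$. Then $H$ has independent entries on the edges, and
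\begin{equation}
\label{H}
|H_{ij}|\le p,\qquad \E H_{ij}=\E|H_{ij}|^2=S_{ij},\qquad |\E H_{ij}^2|\le\Lambda p^3\ \text{ if }\K=\mathbb C .
\end{equation}
Constants $C$ may depend on $\Lambda,\zeta,T$. Outside Section \ref{sec:se} they do not depend on $k$ or $\alpha$. All limits are uniform over graphs and noise laws.

\subsection{State evolution on an arbitrary graph}
\label{sec:se}

Let $\sigma_i=1/\alpha$ if $i$ is a seed, and $\sigma_i=0$ otherwise. Consider a fixed number of steps of an iteration
\begin{equation}
\label{general}
x_i^t=g_{t,i}(\sigma_i,h_i^1,\dots,h_i^t),\qquad h^{t+1}=Hx^t-\sum_{a=1}^t(Sb^{t,a})\,x^{a-1}\qquad(t\ge0).
\end{equation}
The $g_{t,i}$ are polynomials in their arguments and the conjugates of these, with degrees and coefficients bounded independently of $p$ and $G$. We call $x^t$ the input of the field $h^{t+1}$.

The \emph{state evolution} assigns to each vertex a Gaussian vector $\mathsf h_i=(\mathsf h_i^1,\mathsf h_i^2,\dots)$, independent of $\sigma_i$ and circular if $\K=\mathbb C$. With $\mathsf x_i^t=g_{t,i}(\sigma_i,\mathsf h_i)$, it is defined by
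\[
\E\mathsf h_i^{t+1}=\sum_jS_{ij}\E\mathsf x_j^t,\qquad
\operatorname{Cov}(\mathsf h_i^{t+1},\mathsf h_i^{a+1})=\sum_jS_{ij}\E\,\mathsf x_j^t\overline{\mathsf x_j^a}.
\]
The coefficients in \eqref{general} are $b_j^{t,a}=\E\,\partial_ag_{t,j}(\sigma_j,\mathsf h_j)$, where $\partial_a$ differentiates in $h^a$.

\begin{lemma}
\label{lem:se}
Suppose that $|\chi_i(0)|\le C$ and $|\chi_i(h)-\chi_i(h')|\le C|h-h'|(1+|h|+|h'|)^C$. Put $e_i=\chi_i(h_i)-\E\chi_i(\mathsf h_i)$. As $p\to0$ with $\alpha$ fixed, $\E|\langle\one,e\rangle|^2\to0$ and $\E\|Se\|_r^r\to0$ for every fixed $r\ge1$.
\end{lemma}

\begin{proof}
\emph{Comparison with the universal cover.} Take a rooted tree and a homomorphism to $G$ that sends the root to $i$. Form a monomial by taking a factor $H_{jl}$ or $\bar H_{jl}$ for each edge of the tree, and bounded powers of $\sigma$ at its vertices. A \emph{tree polynomial at $i$} is a sum of such monomials with bounded coefficients, over boundedly many trees of bounded size and over all their homomorphisms. Tree polynomials at $i$ are closed under products and conjugation. If $x$ is a vector of tree polynomials, then so is $Hx$.

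Consider the product of a tree polynomial at $i$ and one at $j\ne i$. A monomial whose image in $G$ has $v'$ vertices and $e'$ distinct edges has expectation $O(p^{2e'})$, by \eqref{H}. There are $O(\Delta^{v'-2})$ such monomials. Always $e'\ge v'-2$, with equality only if the image consists of two disjoint trees. So all other monomials contribute $O(p^2)$ in total.

Now lift the homomorphisms to two disjoint copies of the universal cover of $G$, carrying independent edge and seed variables. A monomial whose image in $G$ consists of two disjoint trees keeps its expectation. For any other monomial, the lifted image is a pair of trees, with $v'$ vertices say, on which the covering map is not injective. Choose these vertices one at a time, moving outward from the roots. One of them must project onto a vertex already used, so there are only $O(\Delta^{v'-3})$ choices. These monomials again contribute $O(p^2)$.

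Thus, up to $O(p^2)$, moments can be computed on the universal cover, and tree polynomials at different vertices can be treated as independent. The same count with one root shows that every fixed moment of a tree polynomial is bounded and can be computed on the cover.

\emph{Non-backtracking messages.} Define the tree polynomials
\[
h_{i\to j}^{t+1}=\sum_{l\ne j}H_{il}x_{l\to i}^t,\qquad
x_{l\to i}^t=g_{t,l}(\sigma_l,h_{l\to i}),\qquad
\tilde h_i^{t+1}=\sum_lH_{il}x_{l\to i}^t,\qquad
\tilde x_i^t=g_{t,i}(\sigma_i,\tilde h_i).
\]
On the cover, each sum has independent terms, is independent of $\sigma_i$, and has $H_{il}$ independent of $x_{l\to i}$. By \eqref{H} and induction on $t$, the means and covariances of these sums agree with state evolution up to $o(1)$. Their higher cumulants are $O(p)$, and so are their pseudo-covariances when $\K=\mathbb C$. Hence, on $G$, the joint moments of $\tilde h_i$ and $\tilde h_j$ for $i\neq j$ are within $o(1)$ of those of independent vectors $\mathsf h_i$ and $\mathsf h_j$. The Gaussian parameters lie in a compact set and the $\chi_i$ are locally equicontinuous. So, with $\tilde h$ in place of $h$, we have $\E e_i\bar e_j\to0$ uniformly in $i\ne j$. Since $S_{ij}\le p^2$ and $n\to\infty$, this proves the lemma for $\tilde h$ and $r=2$. Larger $r$ follows from the bounded moments.

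\emph{Return to the vertex iteration.} We have $\tilde h_j^a=h_{j\to i}^a+H_{ji}x_{i\to j}^{a-1}$. Taylor expansion gives
\[
(H\tilde x^t)_i=\tilde h_i^{t+1}
+\sum_a\tilde x_i^{a-1}\sum_j|H_{ij}|^2\,\partial_ag_{t,j}
+\sum_a\overline{\tilde x_i^{a-1}}\sum_jH_{ij}^2\,\bar\partial_ag_{t,j}+O(p)
\]
in every $L^r$. The derivatives are evaluated at $(\sigma_j,h_{j\to i})$, and the last sum is absent if $\K=\mathbb R$. Computing second moments on the cover shows that the two sums over $j$ are $(Sb^{t,a})_i+o(1)$ and $o(1)$. So $\tilde h$ satisfies \eqref{general} up to an error that is \emph{null}, by which we mean a vector $d$ of tree polynomials with $\E\|d\|_2^2\to0$.

By bounded moments, a null vector is small in every $L^r$, and it stays null after entrywise multiplication by tree polynomials. It also stays null after multiplication by $H$, because $\|Hd\|_2^2\le\|d\|_2\|H^2d\|_2$. By induction, $h^t-\tilde h^t$ is null for all $t$. This proves the lemma.
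\end{proof}

The recursion \eqref{V} is the case $x^t=wh^t$ of \eqref{general}. We run it from $x^0=y$ and from $x^0=\sigma y$, and write
\[
v^t=V_ty,\qquad v=v^k,\qquad u^\star=V_\ell(\sigma y)\in\cW .
\]
The two runs fit into one iteration \eqref{general}, one after the other. In state evolution, all their iterates have mean $y$. The second moment of $v^t$ is $\nu^t$, and that of $V_t(\sigma y)$ is at most
\begin{equation}
\label{seeded}
y\big((1-\varrho)^{-1}+\varrho^t/\alpha\big).
\end{equation}
For small $\alpha$ this is at most $Cy$ whenever $t\ge\ell-k-1$. The vector of mean squared differences of two iterates is multiplied by $w^2S$ when both advance one step. So \eqref{bounds} and Lemma \ref{lem:se} give, for small $\alpha$, with $o(1)$ tending to zero in probability as $p\to0$,
\begin{equation}
\label{linear}
\|u^\star-v\|_2^2+\|v^{k-1}-v\|_2^2\le C\varrho^k+o(1),\qquad
\|Pu^\star-\one\|_4+\big\|S(|v|^2-\nu)\big\|_2=o(1).
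\end{equation}

\subsection{Bounds that hold for all vectors}

The solution of \eqref{sdp} depends on the noise, so we need uniform estimates. The operator norm of $H$ need not be bounded. Mixed norms are enough. Put
\[
\|\nabla\phi\|_r^r=\frac1n\sum_{i,j}S_{ij}|\phi_i-\phi_j|^r .
\]
Let $D$ and $Q$ be the forms obtained from $\hat D$ and $\hat Q$ by replacing $P_1,P_2,S_3$ with $P,P,S$. Thus $D(u)=\frac12\|\nabla Pu\|_2^2$.

\begin{lemma}
\label{lem:uniform}
With probability tending to one as $p\to0$, the following hold for all $a,b,\phi\in\K^n$ and all $u\in\cW$:
\begin{align}
\|Hb\|_1&\le C\|b\|_2,\label{u1}\\
\big|\langle a,\phi Hb-H(\phi b)\rangle\big|&\le C\|a\|_8\|\nabla\phi\|_4\|b\|_8,\label{u2}\\
|\hat D(u)-D(u)|+|\hat Q(u)-Q(u)|&\le C\sqrt\alpha\,M(u)^{1/4}.\label{u3}
\end{align}
\end{lemma}

\begin{proof}
Let $N$ be Hermitian, supported on the edges, with independent centered entries of size $O(p)$. By Hoeffding's and H\"older's inequalities, $\langle a,Nb\rangle$ is subgaussian with variance proxy
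\[
\frac Cn\min\big(\|a\|_\infty^2\|b\|_2^2,\ \|a\|_4^2\|b\|_4^2\big),
\]
and $\langle a,\phi Nb-N(\phi b)\rangle$ is subgaussian with variance proxy $\frac Cn\|a\|_8^2\|\nabla\phi\|_4^2\|b\|_8^2$. The unit ball of a normed space of dimension $d$ has a $\frac16$-net of size $e^{O(d)}$. The norm of a bilinear or trilinear form is at most twice its maximum over such nets. For $\|\nabla\phi\|_4$ we work modulo the kernel, on which the form vanishes. A union bound gives \eqref{u1} and \eqref{u2} for $H-S$, and H\"older's inequality gives them for $S$.

In the same way, for fixed subspaces of dimension at most $d$, with probability at least $1-e^{-d}$ all $a,b$ in these subspaces satisfy
\begin{equation}
\label{u4}
|\langle a,Nb\rangle|\le C\sqrt{d/n}\,\|a\|_4\|b\|_4 .
\end{equation}
Let $\bar S_l$ be the mean of $S_l$ given the labels. The matrix $\bar S_l-S$ has independent centered entries of size $O(p^2)$. So $|\langle a,(\bar S_l-S)b\rangle|\le Cp\|a\|_4\|b\|_4$ for all $a,b$, with probability tending to one. Given the labels, the matrices $S_l-\bar S_l$ are independent of each other, of $H$ and of the seeds. Moreover $\dim\cW\le2\alpha n$ with probability tending to one.

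Now replace $S_3$, then $S_2$, then $S_1$ by $S$ in $\hat D$ and $\hat Q$. Each replacement changes these forms by terms $\re\langle a,(S_l-S)b\rangle$. Here $a$ and $b$ are images of $u\in\cW$ under linear maps that do not involve $S_l$, and $\|a\|_4,\|b\|_4\le CM(u)^{1/8}$. So \eqref{u4} gives \eqref{u3} once $p\le\sqrt\alpha$.
\end{proof}

\subsection{The program identifies the starting vector}

\begin{lemma}
\label{lem:pyth}
Fix $k$. There are random variables $\Xi$ and $\epsilon_p$, not depending on $\alpha$, such that $\Xi$ is bounded in probability, $\epsilon_p\to0$ in probability as $p\to0$, and the following holds. On the event \eqref{u2}, for every $u$ and $\phi=Pu$,
\[
\Big|Q(u)-\|u-\phi v\|_2^2\Big|+\big\|S|\phi v|^2-|\phi|^2S\nu\big\|_1
\le\Xi\,D(u)^{1/6}M(u)^{5/24}+\epsilon_pM(u)^{1/4}.
\]
\end{lemma}

\begin{proof}
We have $\|\phi\|_8\le CM^{1/8}$, and by interpolation
\[
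\|\nabla\phi\|_4\le\|\nabla\phi\|_2^{1/3}\|\nabla\phi\|_8^{2/3}\le CD^{1/6}M^{1/12}.
\]
The vectors $\phi v^t$ satisfy the recursion \eqref{V} up to commutator terms. Summing these terms gives
\[
\phi v=V_k(y\phi)+\sum_{t=0}^{k-1}V_{k-1-t}\,w\big(\phi Hv^t-H(\phi v^t)\big).
\]
By \eqref{u2} and the definition of $M$,
\begin{equation}
\label{cross}
\big|\langle u,\phi v\rangle-\langle V_k^*u,y\phi\rangle\big|\le CM^{1/8}\|\nabla\phi\|_4\sum_{t<k}\|v^t\|_8 .
\end{equation}
Next, for any vector $e$, H\"older's inequality gives
\begin{equation}
\label{smooth}
\big\|S(|\phi|^2e)-|\phi|^2Se\big\|_1\le C\|\nabla\phi\|_4\|\phi\|_4\|e\|_2 .
\end{equation}
Take $e=(|v|^2-\nu)/S\one$. Then $\langle\one,S(|\phi|^2e)\rangle=\|\phi v\|_2^2-\langle\phi,\nu\phi\rangle$, while $\|Se\|_2\to0$ by Lemma \ref{lem:se}. Together with \eqref{cross}, this bounds the first term in the lemma. For the second term, take $e=|v|^2$ in \eqref{smooth} and use $\|S(|v|^2-\nu)\|_2\to0$. The norms $\|v^t\|_8$ are bounded in probability and go into $\Xi$.
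\end{proof}

From now on, $Z\to0$ means convergence in probability under the iterated limit
\begin{equation}
\label{limits}
\text{first }p\to0,\qquad\text{then }\alpha\to0,\qquad\text{then }k\to\infty .
\end{equation}
That is, $\lim_k\limsup_\alpha\limsup_p\sup\E\min(|Z|,1)=0$, where the inner supremum is over graphs and noise laws. For vectors, $a\approx b$ means $\|\min(|a-b|,1)\|_1\to0$.

\begin{lemma}
\label{lem:feasible}
For a suitable $K=K(k)$, the matrix $X=u^\star(u^\star)^*$ satisfies \eqref{sdp} with its right-hand sides halved, with probability tending to one under \eqref{limits}.
\end{lemma}

\begin{proof}
The main point is a bound on $M(u^\star)$ that does not depend on $\alpha$. For $t\le k$, the matrix $V_t^*$ is a sum of at most $2^k$ products of bounded diagonal matrices and at most $k$ factors $H$. We apply such a product to $u^\star=wh^\ell$ by appending steps to the seeded run.

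Suppose that $x=\sum_ac^ah^a$ is a combination of existing fields with deterministic coefficient vectors. Use $x$ as the input of a new field $h'$. By \eqref{general},
\[
Hx=h'+\sum_a(Sc^a)x^{a-1}.
\]
The right-hand side is again such a combination, since the input of an appended field is one, and the input of an original field $h^a$ is $wh^{a-1}$. After at most $k$ multiplications, only appended fields and original fields with index at least $\ell-k$ occur. By \eqref{seeded} and the definition of state evolution, their coefficients, means and variances are bounded in terms of $k$, for all small $\alpha$. The state evolution is Gaussian. So Lemma \ref{lem:se} bounds $\limsup_{p\to0}\E\|V_t^*u^\star\|_8^8$ by a constant depending on $k$ but not on $\alpha$.

Given the labels, the seeds and $H$, the entry $(S_lu^\star)_i$ is a sum over the neighbors $j$ of independent terms of size $O(p|u_j^\star|)$ and mean $O(p^2|u_j^\star|)$. Hoeffding's and Jensen's inequalities give $\E\|P_lu^\star\|_8^8\le C\,\E\|u^\star\|_8^8$. Now $\E_XM$ is a constant times $M(u^\star)$. By Markov's inequality we can choose $K(k)$ so that $\E_XM\le K/2$ with probability at least $1-1/k$, for small $\alpha$ and $p$.

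Work on this event and put $\phi=Pu^\star$. By \eqref{linear}, $D(u^\star)=o(1)$ and $\|u^\star-\phi v\|_2^2\le C\varrho^k+o(1)$. Lemma \ref{lem:pyth} and \eqref{u3} give
\[
\hat D(u^\star)\le C\sqrt\alpha K^{1/4}+o(1),\qquad
\hat Q(u^\star)\le C\varrho^k+C\sqrt\alpha K^{1/4}+o(1).
\]
Finally, \eqref{linear} gives $\|S(|u^\star|^2-\nu)\|_1\le C\varrho^{k/2}+o(1)$. For large $k$ and small $\alpha$, each of these bounds is less than half of the corresponding bound in \eqref{sdp}.
\end{proof}

\begin{lemma}
\label{lem:round}
Let $u$ and $r$ be as in Step 4. Put $\phi=Pu$ and $\omega=\phi/|\phi|$, with $\omega_i=1$ if $\phi_i=0$. Then $\|\nabla\omega\|_4\to0$ and $u/r\approx\omega v$.
\end{lemma}

\begin{proof}
By \eqref{sdp} and \eqref{u3},
\[
\E_XD\le\alpha^{1/4}+C\sqrt\alpha K^{1/4},\qquad \E_XQ\le\frac1k+C\sqrt\alpha K^{1/4}.
\]
Apply $\E_X$ to Lemma \ref{lem:pyth} and use H\"older's inequality. The right-hand side tends to zero, because $\alpha\to0$ before $k\to\infty$. Hence
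\begin{equation}
\label{ident}
\E_X\|\nabla\phi\|_2^2\to0,\qquad \E_X\|u-\phi v\|_2^2\to0,\qquad \E_X\big\|S|\phi v|^2-|\phi|^2S\nu\big\|_1\to0 .
\end{equation}
The last constraint in \eqref{sdp} and $S\one\ge\zeta$ give $\E_X\|u\|_2^2\le C$. By Cauchy--Schwarz, we may therefore replace $\phi v$ by $u$ in the third statement of \eqref{ident}. Since $S\nu$ is bounded below, we obtain
\[
\E_X\big\|r^2-|\phi|^2\big\|_1\to0 .
\]
The same constraint gives $\|\E_Xr^2-\one\|_1\to0$. So, outside a vanishing fraction of the vertices, $\phi_i$ is a centered Gaussian with variance at least $1/2$, given the data. For these vertices, the probability that $|\phi_i|\le\delta$ is at most $C\delta$.

Where $|\phi_i|>\delta$ we can divide by $|\phi_i|$, and there $|\omega_i-\omega_j|\le2|\phi_i-\phi_j|/\delta$. Both claims now follow from \eqref{ident} and $\|v\|_2\le C+o(1)$, on letting $\delta\to0$.
\end{proof}

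\subsection{Proof of Theorem \ref{thm:alg}}

We compare \eqref{amp} with an ideal iteration that continues the run $v^t$. Polynomials are dense among continuous functions with a Gaussian weight, so there is a polynomial $\eta_k$ with $|\eta_k(h)-\eta(h)|\le k^{-1}e^{|h|^2/k}$. Consider \eqref{general} with
\[
x^0=y,\qquad x^t=wh^t\ \ (0<t<k),\qquad x^t=\eta_k(\beta^th^t)\ \ (k\le t\le k+T).
\]
Thus $h^k=v/w$ and $x^{k-1}=v^{k-1}$. In state evolution, $\beta_i^k\mathsf h_i^k\sim\cN(\gamma_i^k,\gamma_i^k)$. By \eqref{bounds} and \eqref{nu}, the vectors $\beta^t$ and $\gamma^t$ are bounded above and away from zero, uniformly in $k$.

By \eqref{nishimori} and induction over the $T$ steps, the mean and variance of $\beta_i^t\mathsf h_i^t$ differ from $\gamma_i^t$ by amounts that vanish uniformly as $k\to\infty$. Gaussian integration by parts expresses $b^{t,t}$ without derivatives, so $b^{t,t}-b^t$ also vanishes uniformly. Lemma \ref{lem:se} then gives, for $k\le t\le k+T$,
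\[
\|x^t-\eta(\beta^th^t)\|_8\to0 .
\]

We claim that $\hat h^t\approx\omega h^t$ and $\hat x^{t-1}\approx\omega x^{t-1}$ for these $t$. For $t=k$ this follows from Lemma \ref{lem:round} and \eqref{linear}. Suppose that it holds for $t$. The function $\eta$ is bounded and Lipschitz, and it commutes with multiplication by unit numbers. Hence $\|\hat x^t-\omega x^t\|_2\to0$. By \eqref{u1} and \eqref{u2},
\[
\|H\hat x^t-\omega Hx^t\|_1\le C\|\hat x^t-\omega x^t\|_2+C\|\nabla\omega\|_4\|x^t\|_8\to0 .
\]
Comparing \eqref{amp} with \eqref{general} gives the claim for $t+1$.

Put $\chi=\eta(\beta^{k+T}h^{k+T})$ and $\mu=f(\gamma^{k+T})$. We have shown that
\begin{equation}
\label{output}
\|\hat z-\omega\chi\|_2\to0,\qquad \|\nabla\omega\|_4\to0 .
\end{equation}
So the factor $\omega$ cancels on almost all edges. By Lemma \ref{lem:se} and \eqref{nishimori}, both $S\chi$ and $S|\chi|^2$ are close to $S\mu$ in $\|\cdot\|_2$. Using the symmetry of $S$, we find that $\langle\chi,S\chi\rangle$ and $\langle|\chi|^2,S|\chi|^2\rangle$ are both close to $\langle\mu,S\mu\rangle$. Therefore
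\begin{equation}
\label{gain}
\frac1n\sum_{i,j}S_{ij}\big(1-|\hat z_i\bar{\hat z}_j-1|^2\big)-\langle\mu,S\mu\rangle\to0 .
\end{equation}
This quantity is bounded, so its expectation also tends to zero.

It remains to choose the parameters. Let $\varepsilon'>0$ and take $\zeta=\zeta(\varepsilon',\Lambda)$ from Lemma \ref{lem:profile}. On the original graph, $f^{-1}(q)=S_0q\le Sq+\zeta$. Hence $\|(q-y)_+\|_1\le\varepsilon'$.

By \eqref{nu}, $\gamma^k\ge c_0s$ with $c_0=1-\varrho$. Define
\[
c_{j+1}=\min_{\zeta\le\gamma\le\Lambda}\frac{f(c_j\gamma)}{f(\gamma)} .
\]
If $\gamma^{k+j}\ge c_js$, then $f(\gamma^{k+j})\ge c_{j+1}f(s)\ge c_{j+1}y$, and so $\gamma^{k+j+1}\ge c_{j+1}s$. The map $c_j\mapsto c_{j+1}$ is continuous, and by strict concavity it strictly increases every point of $(0,1)$. So $c_j\to1$, and we can fix $T$, independently of $k$, with $\mu\ge(1-\varepsilon')y$.

Finally choose $k$, $\alpha$ and $p_0$ so that the expectation of \eqref{gain} is at most $\varepsilon'$ in absolute value. An edge at a deleted vertex has error $1$, which corresponds to $\mu_i=0$. On the original graph $\sum_{i,j}(S_0)_{ij}=\lambda n\ge n/\Lambda$. Hence $\MSE(\hat z\hat z^*)\le\mathcal E(G,p)+O(\Lambda^2\varepsilon')$. \qed

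\section{Information Theoretic Analysis}
\label{sec:info}

In this section $G$ is the whole graph, $z$ is uniform, and constants depend only on $\Lambda$. We abbreviate $S=S_0$ and write $\Psi_t$ for the function \eqref{Psi} of the matrix $tS$. Consider the Gaussian channel that observes $z_i\bar z_j$ with strength $tp^2$ on each edge and $z_i$ with strength $h_i$ at each vertex. Let $F(t,h)$ be the convex function of \eqref{gauss} for this channel.

\begin{lemma}
\label{lem:F}
For $1\le t\le2$ we have $\max\Psi_t\le F(t,0)\le\max\Psi_t+Cp^{1/4}n$.
\end{lemma}

\begin{proof}
At $t=0$ the vertices are independent. For $h=f^{-1}(x)$ this gives
\[
F(0,h)-h^Tx=\Psi_0(x),\qquad \nabla_hF(0,h)=x,\qquad \partial_tF(0,h)=\tfrac12x^TSx .
\]
The tangent plane at $(0,h)$ yields $F(t,0)\ge\Psi_t(x)$.

For the upper bound, consider the channel with parameters $((1+\theta)t,\theta\one)$, and let $x_i(\theta)=\E|[z_i]|^2$. We will show that for some $\theta\in[0,\sqrt p\,]$,
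\begin{equation}
\label{decouple}
\sum_{i,j}S_{ij}\,\E\big|[z_i\bar z_j]\big|^2\le x^TSx+Cp^{1/4}n .
\end{equation}
Given this, evaluate the tangent plane at that point at $(0,f^{-1}(x))$. This gives
\[
F(t,0)\le F((1+\theta)t,\theta\one)\le\Psi_{(1+\theta)t}(x)+\theta n+Cp^{1/4}n ,
\]
which proves the lemma.

To prove \eqref{decouple}, we average over $\theta\in[0,\sqrt p\,]$. By \eqref{gauss},
\[
x_i'(\theta)\ge\tfrac12\sum_j\E\big|[z_i\bar z_j]-[z_i][\bar z_j]\big|^2 .
\]
Since $S_{ij}\le p^2$, the average of $\sum_{i,j}S_{ij}\E|[z_i\bar z_j]-[z_i][\bar z_j]|^2$ is at most $2p^{3/2}n$. So we may replace the left-hand side of \eqref{decouple} by $\sum_i\E\,|[z_i]|^2R_i$, where $R_i=\sum_jS_{ij}|[z_j]|^2$. It now suffices to show that the average of $\E(R_i-\E R_i)_+$ is $O(p^{1/4})$ for each $i$.

Fix $i$, and add an observation of each $z_j$ with strength $S_{ij}/p\le p$. Let $\kappa\Gamma$ be the resulting increase of the log-likelihood ratio against pure noise, and let $[\,\cdot\,]'$ be the new posterior mean. Apply convexity once with the old posterior as the prior, and once to $F$. This gives
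\begin{equation}
\label{sandwich}
R_i\le p\,\E(\Gamma\mid\text{old data}),\qquad 0\le p\,\E\Gamma\le\sum_jS_{ij}x_j(\theta+p)\le\Lambda .
\end{equation}
By symmetry, the law of $\Gamma$ given $z$ does not depend on $z$. Let $a$ range over the old observations, with strengths $t_a$. The gradient of $\Gamma$ with respect to the standardized noise of observation $a$ has norm $O(\sqrt{t_a}\,|[\varphi_a]'-[\varphi_a]|)$. The new observations have total strength at most $\Lambda/p$. So the Gaussian Poincar\'e inequality gives
\[
\Var\Gamma\le C\sum_at_a\E\big|[\varphi_a]'-[\varphi_a]\big|^2+\frac Cp\le C\frac{d}{d\theta}\E\Gamma+\frac Cp .
\]
The second step uses \eqref{gauss}, the orthogonality of martingale increments, and $t_a\le2\,dt_a/d\theta$. By \eqref{sandwich}, the average of $\Var\Gamma$ is $O(p^{-3/2})$. Again by \eqref{sandwich},
\[
\E(R_i-\E R_i)_+\le p\sqrt{\Var\Gamma}+\sum_jS_{ij}\big(x_j(\theta+p)-x_j(\theta)\big).
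\]
The two terms have averages $O(p^{1/4})$ and $O(p^{1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Given $z$, the density of $Y_{ij}$ relative to the uniform law is $1+2\kappa p\re(Y_{ij}\bar z_iz_j)+O(p^2)$. By Taylor expansion, for any prior,
\[
I(z;Y_{ij})=\kappa p^2\Var(z_i\bar z_j)+O(p^3).
\]
By \eqref{gauss}, the same is true for a Gaussian observation of strength $p^2$. Apply this conditionally on all other observations and exchange the edges one at a time. The total information changes by $O(mp^3)=O(pn)$.

Let $Y'$ consist of additional Gaussian observations of the edges, of strength $\delta p^2$ with $\delta\le1$. By convexity, with the posterior given $Y$ as the prior,
\[
I(z;Y,Y')-I(z;Y)\le\frac{\kappa\delta}2\sum_{i,j}S_{ij}\Big(1-\E\big|\E(z_i\bar z_j\mid Y)\big|^2\Big).
\]
Exchange the edges in both terms on the left, and let $x$ maximize $\Psi_{1+\delta}$. Lemma \ref{lem:F} gives
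\begin{align*}
\frac\delta2\sum_{i,j}S_{ij}\E\big|\E(z_i\bar z_j\mid Y)\big|^2
&\le F(1+\delta,0)-F(1,0)+Cpn\\
&\le\Psi_{1+\delta}(x)-\Psi_1(x)+Cp^{1/4}n
=\frac\delta2x^TSx+Cp^{1/4}n .
\end{align*}
The maximizer satisfies $f^{-1}(x)=(1+\delta)Sx\le Sx+\delta\Lambda$. Take $\delta=\zeta(\varepsilon',\Lambda)/\Lambda$. Every profile of $S$ lies below $q$, so Lemma \ref{lem:profile} gives $\|(x-q)_+\|_1\le\varepsilon'$. Hence $x^TSx\le q^TSq+2\Lambda\varepsilon'n$. The posterior mean minimizes the error, and so every estimator has
\[
\MSE(\hat Z)\ge\mathcal E(G,p)-2\Lambda^2\varepsilon'-Cp^{1/4}/\delta . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) The maximizer $x$ of $\Psi_1$ solves \eqref{fixed}. Hence, for every constant $c\in[0,1)$,
\[
q^TSq\ge x^TSx\ge2\Psi_1(c\one)=n\Big(\lambda c^2-2\int_0^cf^{-1}\Big).
\]
Since $f'(0)=1$, the right-hand side is positive for small $c>0$ when $\lambda>1$. Now apply Theorem \ref{thm:alg}.

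(b) On a regular graph the iteration from $\one$ stays constant across vertices, so $q=q(\lambda)\one$. Apply both theorems.

(c) By the coarea formula, $\sum_{\{i,j\}\in E}|\re\omega_i-\re\omega_j|$ is the integral of the edge boundaries of the level sets of $\re\omega$. By \eqref{output}, this sum divided by $m$ tends to zero. The hypothesis then shows that, for each $\delta>0$, the levels with at least $\delta n$ vertices on both sides have vanishing measure. The same holds for the imaginary part. So $\omega\approx\omega_0\one$ for a random unit number $\omega_0$. On a regular graph $\mu$ is a constant vector, and its value $\mu_1$ is at least $q(\lambda)-2\varepsilon'$. By \eqref{output} and Lemma \ref{lem:se}, both $|\langle z,\hat z\rangle|$ and $\|\hat z\|_2^2$ are close to $\mu_1$. So is the squared correlation $|\langle z,\hat z\rangle|^2/\|\hat z\|_2^2$.
\end{proof}

\section{Connection with Spiked Matrices and Semi-Random \textsc{Max-2-Lin}}
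\label{sec:related}

Synchronization on a general graph is a spiked matrix model with a variance profile. The closest spectral results are those of Bandeira, Cipolloni, Schr\"oder and van Handel \cite{BCSvH}. Their theory locates the outlier eigenvalue on regular graphs whose degree is at least a power of $\log n$, and it identifies the top eigenvector when there is a spectral gap. The squared correlation of that eigenvector is $1-1/\lambda$, which is smaller than $q(\lambda)$ for $\lambda>1$. Guionnet, Ko, Krzakala and Zdeborov\'a \cite{GKKZ} found the mutual information for dense profiles with a block structure or a continuous limit, and Pak, Ko and Krzakala \cite{PKK} studied message passing for block profiles. Theorem \ref{thm:alg} needs no gap, no limiting profile and no relation between the degree and $n$.

For graphs without a spectral gap, Abbe et al.\ \cite{AMMSS} proved recovery on grids at low noise. El Alaoui and Montanari \cite{EM} showed that there is no computational gap on amenable graphs when a small fraction of the labels is revealed. Their result allows general finite alphabets and fixed noise. Ours is restricted to two models at high noise, but it needs neither amenability nor revealed labels.

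In the language of \textsc{Max-2-Lin}, our instances are semi-random: the graph is arbitrary and the errors are random. Approximation algorithms for such instances were given in \cite{KMM,MMV}. They do not determine the exact threshold or the optimal error. On the complete graph and on random graphs of large degree, the basic semidefinite relaxation reaches the threshold \cite{MS}.

Several of our tools are adapted from earlier work. Testing a low-dimensional set of candidates on held-out edges follows the cross-validation of Hopkins and Steurer \cite{HS}. Asking a semidefinite program to reproduce local statistics of the planted solution follows Banks, Mohanty and Raghavendra \cite{BMR}. Starting message passing from the output of its own linearization is the idea behind \cite{MV}, and constant-depth walks are used in this way for block models in \cite{HHMRS}. Lemma \ref{lem:se} uses the tree expansion of Bayati, Lelarge and Montanari \cite{BLM}, which Hachem \cite{Hachem} extended to sparse profiles. In Section \ref{sec:info}, the exchange with Gaussian observations is as in \cite{DAM,KXZ}, and the use of joint convexity is as in \cite{CMX}. The new ingredient is the combination of the seeded subspace with the test $\hat Q$. It recovers the oracle's starting vector throughout the graph without any estimate of the extreme eigenvalues of $H$.

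\section{Summary and Further Questions}
\label{sec:summary}

At high noise, and for degrees of order $1/p^2$, the optimal error on the measured offsets in sign and single-frequency phase synchronization is given by equation \eqref{fixed}. It can be attained to any fixed accuracy in polynomial time, whatever the graph. On regular graphs the threshold is exactly $\sqrt{n/2m}$, and the same law is sufficient on irregular graphs.

Four restrictions remain. First, in the outlier model with $L\ge3$ the higher harmonics of the measurements also carry information. Theorem \ref{thm:alg} applies there, but we do not claim that its error is optimal. Second, our outliers corrupt the edges of a given graph. The small-world experiments of \cite{Singer} also move the corrupted edges, and we do not treat that variant. Third, recovery up to a single global phase needs some connectivity assumption, and the one in Corollary \ref{cor}(c) excludes graphs such as the hypercube. Finally, our constants are not explicit. It would be interesting to know whether message passing from a random start achieves the same error, since that would remove the semidefinite program.

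\begin{thebibliography}{99}

\bibitem{AMMSS} Abbe, E., Massouli\'e, L., Montanari, A., Sly, A. and Srivastava, N. (2017) Group synchronization on grids. arXiv:1706.08561.

\bibitem{BCSvH} Bandeira, A.~S., Cipolloni, G., Schr\"oder, D. and van Handel, R. (2024) Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

\bibitem{BMR} Banks, J., Mohanty, S. and Raghavendra, P. (2021) Local statistics, semidefinite programming, and community detection. \emph{Proceedings of SODA}.

\bibitem{BLM} Bayati, M., Lelarge, M. and Montanari, A. (2015) Universality in polytope phase transitions and message passing algorithms. \emph{Annals of Applied Probability} \textbf{25}.

\bibitem{CMX} Chen, H.-B., Mourrat, J.-C. and Xia, J. (2022) Statistical inference of finite-rank tensors. \emph{Annales Henri Lebesgue} \textbf{5}.

\bibitem{DAM} Deshpande, Y., Abbe, E. and Montanari, A. (2017) Asymptotic mutual information for the balanced binary stochastic block model. \emph{Information and Inference} \textbf{6}.

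\bibitem{EM} El Alaoui, A. and Montanari, A. (2019) On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313.

\bibitem{GKKZ} Guionnet, A., Ko, J., Krzakala, F. and Zdeborov\'a, L. (2022) Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

\bibitem{GSV} Guo, D., Shamai, S. and Verd\'u, S. (2005) Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory} \textbf{51}.

\bibitem{Hachem} Hachem, W. (2024) Approximate message passing for sparse matrices with application to the equilibria of large ecological Lotka--Volterra systems. \emph{Stochastic Processes and their Applications} \textbf{170}.

\bibitem{HHMRS} Hopkins, S.~B., Hua, Y., Mohanty, S., Rajaraman, A. and Steurer, D. (2026) Optimal robust community detection. arXiv:2611.25157.

\bibitem{HS} Hopkins, S.~B. and Steurer, D. (2017) Efficient Bayesian estimation from few samples: community detection and related problems. \emph{Proceedings of FOCS}.

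\bibitem{KMM} Kolla, A., Makarychev, K. and Makarychev, Y. (2011) How to play unique games against a semi-random adversary. \emph{Proceedings of FOCS}.

\bibitem{KXZ} Krzakala, F., Xu, J. and Zdeborov\'a, L. (2016) Mutual information in rank-one matrix estimation. arXiv:1603.08447.

\bibitem{LM} Lelarge, M. and Miolane, L. (2016) Fundamental limits of symmetric low-rank matrix estimation. arXiv:1611.03888.

\bibitem{MMV} Makarychev, K., Makarychev, Y. and Vijayaraghavan, A. (2015) Correlation clustering with noisy partial information. \emph{Proceedings of COLT}.

\bibitem{MS} Montanari, A. and Sen, S. (2016) Semidefinite programs on sparse random graphs and their application to community detection. \emph{Proceedings of STOC}.

\bibitem{MV} Montanari, A. and Venkataramanan, R. (2021) Estimation of low-rank matrices via approximate message passing. \emph{Annals of Statistics} \textbf{49}.

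\bibitem{PKK} Pak, A., Ko, J. and Krzakala, F. (2023) Optimal algorithms for the inhomogeneous spiked Wigner model. \emph{Advances in Neural Information Processing Systems} \textbf{36}.

\bibitem{PP} Payar\'o, M. and Palomar, D.~P. (2009) Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Transactions on Information Theory} \textbf{55}.

\bibitem{PWBM} Perry, A., Wein, A.~S., Bandeira, A.~S. and Moitra, A. (2018) Message-passing algorithms for synchronization problems over compact groups. \emph{Communications on Pure and Applied Mathematics} \textbf{71}.

\bibitem{Singer} Singer, A. (2011) Angular synchronization by eigenvectors and semidefinite programming. \emph{Applied and Computational Harmonic Analysis} \textbf{30}. arXiv:0905.3174.

\bibitem{YWF} Yang, K.~Y., Wee, T.~L.~H. and Fan, Z. (2024) Asymptotic mutual information in quadratic estimation problems over compact groups. arXiv:2404.10169.

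\end{thebibliography}
\end{document}
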